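# The Exact Cost of Compressing Twice in Efficient-Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient-Adam compresses its updates at the workers and again at the server, with error feedback in both places. If both compressors have contraction parameter $\delta$, its known iteration bound carries the factor $\delta^{-2}$. We determine how far this factor can be lowered. For nearest-point compressors, which include Top-K, scaled sign and truncated SVD in any bases and any combination, the sharp factor is $\delta^{-1}\log(1/\delta)$. The logarithm is forced by Top-1 in two bases related by a discrete Hilbert transform. The sharp factor is $\delta^{-3/2}$ for compressors that never overshoot, and $\delta^{-2}$ for arbitrary ones. When Adam's stabilizer is small, our lower bounds apply to the leading $\varepsilon^{-2}$ term of the complexity, for every learning rate and every number of workers. With $k$ compression stages, the three sharp factors become $\delta^{-1}\log^{k-1}(1/\delta)$, $\delta^{-(k+1)/2}$ and $\delta^{-k}$.

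## I. Introduction

Consider the smooth, possibly nonconvex problem
$$\min_{x\in\mathbb R^d}F(x),$$
where each of $N$ workers can sample stochastic gradients of $F$. In Efficient-Adam, due to Chen, Shen, Liu and Luo [1], each worker computes an Adam update and compresses it. The server averages these messages and compresses the average. Every machine adds its compression error to its next input.

Let $L$ be the smoothness constant, $\Delta$ the initial gap and $G$ a bound on the stochastic gradients. Let $\epsilon\le G^2/d$ be Adam's stabilizer, and put $\Lambda=\log(e+G^2/(d\epsilon))$. With the best learning rate, [1, Corollary 2] reaches an expected squared gradient norm of $\varepsilon$ within
$$O\Big(\frac1{\delta_s\delta_w}\cdot\frac{d\Lambda L\Delta G^2}{\varepsilon^2}+\frac{d^2\Lambda^2G^4}{\varepsilon^2}\Big)\tag{1}$$
iterations. Here $\delta_s$ and $\delta_w$ are the contraction parameters of the server and the workers. A main feature of (1) is that $\epsilon$ enters only through a logarithm.

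The bound raises two questions. For SGD with error feedback, compression affects only lower-order terms. Must it multiply the leading term here? If so, must the costs of the two directions multiply each other? The first answer is yes. The second depends on geometric properties of the compressors that $\delta_s$ and $\delta_w$ do not capture. Our contributions are as follows.

- For nearest-point compressors, we replace the product in (1) by a sum, up to one logarithm. Every machine may use a different codebook.
- We show that the logarithm is necessary. A Top-1 stage with error feedback can amplify the output of another Top-1 stage by order $\log(1/\delta)$, and every further stage can do so again.
- We find the sharp factor $\delta^{-3/2}$ for non-overshooting compressors. Any compressor enters this class when its output is halved.
- For these two classes and for arbitrary compressors, we prove lower bounds on the iteration complexity of Efficient-Adam. For small stabilizers they match the compression-dependent term of the upper bound up to a constant, including its factors $d$ and $\Lambda$.

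## II. Related Work

Error feedback was analyzed for SGD by Stich et al. [2] and Karimireddy et al. [3]. For two-way compression, Zheng et al. [4, Lemma 2] bound the squared residual by $O(\delta^{-4})$, while Tang et al. [5] assume a bounded residual. Later work treats federated methods [6] and two-way Top-K [7]. The product of the two compression factors also appears in bidirectional EF21 [8].

Berg Thomsen et al. [9] give tight rates for one-way error feedback on strongly convex functions. Huang et al. [10] prove lower bounds over a broad family of algorithms, and nearly attain them with a different algorithm. In their bounds, compression stays out of the leading stochastic term. Lower bounds for specific uncompressed methods are known for SGD [11] and for AdaGrad and its variants [12], [13]. In particular, [12] shows that a logarithmic factor is necessary for AdaGrad. None of these results determines the cost of passing through two compressors with error feedback.

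We use several existing ideas. The convergence proof combines the virtual iterate of [2], [3] with the surrogate denominator of [14], [15]. As in [11], we prescribe a trajectory and then interpolate an objective. Our objective rises along a sequence of critical points, a finite version of Whitney's example [16], and we build it with Wells's extension theorem [17], [18]. A one-sided Huber function is also used in the Adam lower bound of Kim and Fan [19]. Our logarithm is related to the endpoint of Young's integration inequality [20] and to the logarithmic norm of triangular truncation [21].

**Table I.** Factor by which two compression stages can enlarge the residual norm relative to the updates. For Efficient-Adam, the same factor multiplies the iteration bound.

| Work | Compressors | Factor | Matching lower bound |
|---|---|---|---|
| Zheng et al. [4], Chen et al. [1] | arbitrary | $\delta^{-2}$ | not given |
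| This paper | arbitrary | $\delta^{-2}$ | yes |
| This paper | non-overshooting | $\delta^{-3/2}$ | yes |
| This paper | nearest-point | $\delta^{-1}\log(1/\delta)$ | yes |

## III. Preliminaries

**Assumption 1.** The gradient of $F$ is $L$-Lipschitz, and $F(x_1)-\inf F\le\Delta$. The workers query the same oracle independently. At $x$, it returns $g$ with $\mathbb Eg=\nabla F(x)$ and $\|g\|\le G$.

**Definition 1.** Let $0<\delta\le1$. A measurable map $Q$ is a *$\delta$-compressor* if $\|x-Q(x)\|\le(1-\delta)\|x\|$ for all $x$. We consider three classes:

- **(A)** All $\delta$-compressors.
- **(B)** *Non-overshooting* $\delta$-compressors, for which $\langle Q(x),x-Q(x)\rangle\ge0$.
- **(C)** *Nearest-point* $\delta$-compressors, for which $Q(x)$ is a point nearest to $x$ in a fixed closed union of lines through the origin. This set is the *codebook*.

Minimizing the distance to $x$ along each line shows that class (C) satisfies
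$$\langle Q(x),x-Q(x)\rangle=0,\qquad |\langle x,Q(y)\rangle|\le\|Q(x)\|\,\|Q(y)\|.\tag{2}$$
Hence (C) $\subset$ (B) $\subset$ (A). Each class contains the identity and is closed under orthogonal direct sums.

**Example 1.** Class (C) contains Top-K in any orthonormal basis, the scaled sign map $x\mapsto(\|x\|_1/d)\operatorname{sign}(x)$ with $\operatorname{sign}(0)=1$, truncated SVD, and blockwise combinations of these. Top-1 on $\mathbb R^n$ is a $1/(2n)$-compressor. We break its ties in favor of the lowest index.

**Remark 1.** If $Q$ is any $\delta$-compressor, then $Q/2$ is a non-overshooting $\delta/2$-compressor. Indeed, $4\langle Q(x)/2,x-Q(x)/2\rangle=\|x\|^2-\|x-Q(x)\|^2\ge0$, and the contraction follows from the triangle inequality.

**Definition 2.** A *link* with compressor $Q$ maps inputs $w_1,w_2,\dots$ to outputs $q_1,q_2,\dots$ by
$$p_t=e_{t-1}+w_t,\qquad q_t=Q(p_t),\qquad e_t=p_t-q_t,\qquad e_0=0.$$

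A sequence written without its time index denotes the whole sequence, with the $\ell_2$ norm and inner product. Thus $\|w\|^2=\sum_t\|w_t\|^2$.

## IV. Repeated Compression in Efficient-Adam

Each worker starts from $m_0=0$ and $v_0=\epsilon\mathbf 1$. It samples $g_t$ at $x_t$ and computes, coordinatewise,
$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad u_t=\eta\,m_t/\sqrt{v_t}.$$
Worker $i$ feeds its update $u^{(i)}_t$ into a link. The server feeds the average of the workers' outputs into a second link. If that link outputs $q_t$, then $x_{t+1}=x_t-q_t$. This is Efficient-Adam.

Our proofs also cover an aggregation tree with $k\ge2$ stages. The workers form stage 1 and the root is stage $k$. Each node runs its own link. Above stage 1, its input is the average of its children's outputs, weighted by their numbers of workers. Efficient-Adam is the case $k=2$.

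**Assumption 2.** As in [1], $\eta=\alpha/\sqrt T$ and $\beta_2=1-\theta/T$, where $T$ is the number of iterations. The numbers $\beta\in[0,1)$ and $\theta\in(0,1)$ are fixed.

Throughout, positive constants $c,C$ and asymptotic notation depend only on $\beta,\theta,k$. For $\delta\le1/2$, define
$$\kappa=\begin{cases}\delta^{-k}&\text{for class (A)},\\ \delta^{-(k+1)/2}&\text{for class (B)},\\ \delta^{-1}\log^{k-1}(1/\delta)&\text{for class (C)}.\end{cases}$$

### A. Residual Analysis

Let $z_t$ be the sum of all the residuals $e_t$, each weighted by the fraction of workers in its node's subtree. If $\bar u_t$ is the average update and $q_t$ is the root's output, then
$$z_t=z_{t-1}+\bar u_t-q_t.\tag{3}$$
The *residual gain* $\Gamma$ is the least constant such that $\|z\|\le\frac\Gamma N\sum_i\|u^{(i)}\|$ for all square-summable inputs.

**Theorem 1.** *If all compressors lie in one of the three classes, then $\Gamma\le C\kappa$. For class (C),*
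$$\Gamma\le\frac7\delta\big(18\log_2(1/\delta)+10\big)^{k-1}.$$
*For class (C) with $k=2$ and unequal parameters,*
$$\Gamma\le\frac1{\delta_w}+\frac{18}{\delta_s}+\frac{36\log_2(1/\delta_w)}{\sqrt{\delta_s\delta_w}}.$$

The next example shows that every one of the logarithms is needed.

**Theorem 2.** *For all $n,k\ge2$, there are $k$ orthonormal bases of $\mathbb R^n$ such that using Top-1 in the $l$-th basis at stage $l$ gives*
$$\Gamma\ge\frac n2\big(\sigma_n^{k-1}-1\big),\qquad \sigma_n:=\sum_{l=0}^{n-1}\frac1{n\sin(\pi(l+\frac12)/n)}\ge\frac{\log(2n+1)}\pi.$$

**Remark 2.** Since $\sigma_2=\sqrt2$, the gain can grow exponentially with depth even in the plane. The logarithm comes from the change of codebook. If a node shares its children's codebook, then (2) and (4) below bound its output norm by twice the average of theirs.

### B. Complexity Analysis

Let $\tau$ be uniform on $\{1,\dots,T\}$. As in [1], the goal is $\mathbb E\|\nabla F(x_\tau)\|^2\le\varepsilon$.

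**Theorem 3.** *Under Assumptions 1 and 2, if $\epsilon\le G^2$ and $\beta\le\beta_2$, then*
$$\mathbb E\|\nabla F(x_\tau)\|^2\le\frac{CG}{\sqrt T}\Big(\frac\Delta\alpha+(1+\Gamma)d\Lambda L\alpha+d\Lambda G\Big).$$

**Theorem 4.** *There is a constant $c_*>0$ with the following property. Fix one of the three classes, $\delta\le c_*$ and $d\ge2/\delta$. There are compressors in that class, depending only on $\delta,d,k$, for which the following holds. Suppose that*
$$\varepsilon\le c_*\min\{L\Delta,\ G^2/\kappa^2\},\qquad \lambda:=\log\frac{\varepsilon}{\kappa dG\sqrt\epsilon}\ge1.$$
*Then for every $N\ge1$, every $\alpha>0$ and every*
$$T\le c_*\,\kappa\,\frac{d\lambda L\Delta G^2}{\varepsilon^2},$$
*some instance satisfying Assumption 1 has $\mathbb E\|\nabla F(x_\tau)\|^2>\varepsilon$.*

The hard instance has one noisy coordinate, along which the algorithm slowly descends. The other coordinates receive tiny exact gradients, which Adam normalizes into sizable updates. Compression spreads the resulting iterates apart. This leaves room for a smooth objective to rise between iterates while being almost flat at each of them. The rise cancels the descent.

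**Corollary 1.** *For compressors in any of the three classes and $\epsilon\le G^2$, a suitable $\alpha$ reaches the goal within*
$$O\big(\kappa d\Lambda L\Delta G^2/\varepsilon^2+d^2\Lambda^2G^4/\varepsilon^2+1\big)$$
*iterations. Suppose also that the conditions of Theorem 4 hold, that $\sqrt\epsilon\le\varepsilon^2/(\kappa^2d^2G^3)$, and that $\kappa L\Delta\ge d\Lambda G^2$. Then the worst-case iteration complexity over the class, with the best $\alpha$, is*
$$\Theta\big(\kappa\,d\Lambda L\Delta G^2/\varepsilon^2\big).$$

**Remark 3.** The quantizers of [1] may have an additional additive error. They include all compressors, so Theorem 4 also limits any improvement of [1, Theorem 1]. The compressors in Theorem 4 transmit only $O(\delta d+\log(1/\delta))$ numbers per message.

## V. Conclusion

Contraction alone cannot lower the factor $\delta^{-2}$ in the guarantee for Efficient-Adam. Halving the messages lowers it to $\delta^{-3/2}$, and nearest-point compression lowers it to $\delta^{-1}\log(1/\delta)$. Each factor is sharp for its class, and the classification extends to every fixed depth.

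The iteration lower bound needs a small stabilizer. We have not determined the complexity for large stabilizers, or whether the compression-independent term in (1) is sharp. Our upper bounds treat fixed deterministic compressors without additive error.

## References

[1] C. Chen, L. Shen, W. Liu, Z.-Q. Luo, "Efficient-Adam: Communication-efficient distributed Adam," arXiv:2205.14473.

[2] S. Stich, J.-B. Cordonnier, M. Jaggi, "Sparsified SGD with memory," NeurIPS, 2018.

[3] S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," ICML, 2019.

[4] S. Zheng, Z. Huang, J. Kwok, "Communication-efficient distributed blockwise momentum SGD with error-feedback," NeurIPS, 2019.

[5] H. Tang et al., "DoubleSqueeze: Parallel stochastic gradient descent with double-pass error-compensated compression," ICML, 2019.

[6] X. Li, P. Li, "Analysis of error feedback in federated non-convex optimization with biased compression," arXiv:2211.14292.

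[7] W. Zou, H. De Sterck, J. Liu, "Downlink compression improves TopK sparsification," arXiv:2209.15203.

[8] I. Fatkhullin et al., "EF21 with bells & whistles," arXiv:2110.03294.

[9] D. Berg Thomsen, A. Taylor, A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594.

[10] X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," arXiv:2206.03665.

[11] Y. Drori, O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," arXiv:1910.01845.

[12] R. Jiang, D. Maladkar, A. Mokhtari, "Provable complexity improvement of AdaGrad over SGD," arXiv:2406.04592.

[13] M. Crawshaw, M. Liu, "Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness," arXiv:2505.04599.

[14] R. Ward, X. Wu, L. Bottou, "AdaGrad stepsizes: Sharp convergence over nonconvex landscapes," ICML, 2019.

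[15] A. Défossez, L. Bottou, F. Bach, N. Usunier, "A simple convergence proof of Adam and Adagrad," TMLR, 2022.

[16] H. Whitney, "A function not constant on a connected set of critical points," Duke Math. J. 1, 1935.

[17] J. C. Wells, "Differentiable functions on Banach spaces with Lipschitz derivatives," J. Differential Geom. 8, 1973.

[18] D. Azagra, E. Le Gruyer, C. Mudarra, "Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces," arXiv:1706.02235.

[19] J. Kim, C. Fan, "Coordinatewise epsilon for Adam under heavy-tailed noise," arXiv:2611.09596.

[20] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," Acta Math. 67, 1936.

[21] S. Kwapień, A. Pełczyński, "The main triangle projection in matrix spaces and its applications," Studia Math. 34, 1970.

## Appendix A. Proofs of the Residual Bounds

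**Notation 1.** Sequences are indexed by $\mathbb Z$, and those of a link vanish for $t\le0$. Let $(Dw)_t=w_{t-1}$ and $S_n=1+D+\dots+D^{n-1}$. For an integer $J\ge0$, define the norm
$$|w|_J=\max_{0\le j\le J}2^{-j/2}\|S_{2^j}w\|.$$

**Lemma 1.** *Every link satisfies $\|e\|\le\|p\|\le\|w\|/\delta$ and $\|q\|\le2\|w\|/\delta$. In class (B),*
$$\|q\|^2\le2\langle p,w\rangle\le2\|w\|^2/\delta.\tag{4}$$
*In class (C), also $\|p\|\le\|q\|/\sqrt\delta$.*

*Proof.* The first claims follow from $\|p_t\|\le(1-\delta)\|p_{t-1}\|+\|w_t\|$ and $q=p-e$. In class (B), since $De=p-w$,
$$\|q\|^2\le\|p\|^2-\|e\|^2=\|p\|^2-\|p-w\|^2\le2\langle p,w\rangle.$$
In class (C), $\|q\|^2=\|p\|^2-\|e\|^2\ge\delta\|p\|^2$. ∎

**Lemma 2.** *A link of class (C) satisfies*
$$|q|_J\le|w|_J+3\|q\|,\qquad \|q\|\le\Big(6J+\frac2{\sqrt{2^J\delta}}\Big)|w|_J.$$

*Proof.* Put $V=|w|_J$ and $M=\|q\|$. By (2), for all $s,t$,
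$$|\langle q_s,e_t\rangle|\le|\langle q_s,p_t\rangle|+|\langle q_s,q_t\rangle|\le2\|q_s\|\|q_t\|.$$
Thus $|\langle D^aq,D^be\rangle|\le2M^2$ for all $a,b$, and so $|\langle S_nq,(1-D^n)e\rangle|\le4nM^2$. Squaring the identity $S_nw=S_nq+(1-D^n)e$ gives
$$\|S_nq\|^2+\|(1-D^n)e\|^2\le\|S_nw\|^2+8nM^2.$$
This proves the first claim. Since $p=e+q$, it also gives
$$\|(1-D^n)p\|\le\sqrt n\,(V+5M)\qquad(n=1,2,4,\dots,2^J).$$

Because $S_{2n}=(1+D^n)S_n$, we have the telescoping decomposition
$$w=\sum_{j=0}^{J-1}\frac{(1-D^{2^j})S_{2^j}w}{2^{j+1}}+\frac{S_{2^J}w}{2^J}.$$
Insert it in (4) and move each difference operator onto $p$, noting that $\|(1-D^{-n})p\|=\|(1-D^n)p\|$. With $\|p\|\le M/\sqrt\delta$, we obtain
$$M^2\le J(V+5M)V+\frac{2MV}{\sqrt{2^J\delta}}.$$
Hence $M\le(5J+\sqrt J+2/\sqrt{2^J\delta})V$. ∎

Call $(h_t)_{t\in\mathbb Z}$ an *antiperiodic basis* of $\mathbb R^n$ if $h_1,\dots,h_n$ are orthonormal and $h_{t+n}=-h_t$. Any $n$ consecutive terms form an orthonormal basis, and any $2n$ consecutive terms sum to zero. Therefore
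$$\|h_{t+1}+\dots+h_{t+r}\|^2=\operatorname{dist}(r,2n\mathbb Z).\tag{5}$$

**Lemma 3.** *There are a chain of $k$ Top-1 links on $\mathbb R^n$, in suitable orthonormal bases, and inputs $u_t\in\{\pm1\}^n$ whose final output is $n\sigma_n^{k-1}h^*_t$ for all $t\ge kn$. Here $h^*$ is an antiperiodic basis.*

*Proof. First stage.* Let $h$ extend the standard basis, use Top-1 in that basis, and take $u_t=h_t+\dots+h_{t+n-1}$. Suppose the link has selected the direction $h_s$ at every time $s<t$. Then $\langle p_t,h_{t+i}\rangle=\min\{t,n-i\}$ for $0\le i<n$. This is maximal at $i=0$, and a tie requires $t+i\le n$. So the link selects $h_t$ and outputs $\min\{t,n\}h_t$.

*Change of basis.* Put
$$\psi(l)=\frac1{n\sin(\pi(l+\frac12)/n)}.$$
Consider the vectors $\varphi_x=n^{-1/2}(e^{2\pi\mathrm i\mu x/n})_\mu$, where $\mu=-\frac{n-1}2,\dots,\frac{n-1}2$. Both $(\varphi_t)_{t=1}^n$ and $(\varphi_{j+1/2})_{j=1}^n$ are orthonormal bases of $\mathbb C^n$, and their inner products are $(-1)^{j-t}\psi(j-t)$. Hence the matrix $(\psi(j-t))_{j,t=1}^n$ is orthogonal. Also $\psi(l+n)=-\psi(l)$.

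It follows that, for any antiperiodic basis $h$, the vectors $h'_j=\sum_{t=1}^n\psi(j-t)h_t$ form another antiperiodic basis. Moreover, $\langle h'_j,h_t\rangle=\psi(j-t)$ for all integers $j,t$.

*Amplification.* Feed $a_th_t$ into Top-1 in the basis $h'_1,\dots,h'_n$, where $0<a_1\le a_2\le\cdots$ and $a_t=0$ for $t\le0$. We claim that the output is
$$a'_th'_t,\qquad a'_t=\sum_{l=0}^{n-1}\psi(l)a_{t-l}.\tag{6}$$
Assume this before time $t$, and let $0\le i<n$. The coordinate along $h'_{t+i}$ was zero after time $t+i-n$ and has not been cleared since. So
$$\langle p_t,h'_{t+i}\rangle=\sum_{l=0}^{n-1-i}a_{t-l}\,\psi(l+i)\ge0.\tag{7}$$

On $\{0,\dots,n-1\}$, the function $\psi$ is positive, convex and symmetric under $l\mapsto n-1-l$. Hence, for $0\le r<n$,
$$\sum_{l=i}^{\min\{r+i,\,n-1\}}\psi(l)\le\sum_{l=0}^r\psi(l).\tag{8}$$
Indeed, on $0\le i\le n-1-r$ the left side is convex in $i$ and takes equal values at the two ends. For larger $i$, symmetry and positivity make (8) strict.

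The sequence $(a_{t-l})_{0\le l<n}$ is a nonnegative combination of indicators of the intervals $\{0,\dots,r\}$, and $r=\min\{t,n\}-1$ has positive weight. Thus (7) is maximal at $i=0$. A tie with $i\ge1$ requires $t+i\le n$, in which case the tie rule selects $h'_t$. This proves (6).

The sequence $a'$ is again positive and nondecreasing for $t\ge1$. Applying (6) a total of $k-1$ times to $a_t=\min\{t,n\}$ proves the lemma. ∎

**Proof of Theorem 1.** Let $U=\frac1N\sum_i\|u^{(i)}\|$. We bound weighted averages of norms over the nodes of a stage. By the triangle inequality, aggregation does not increase these averages.

By Lemma 1, a stage multiplies the average $\ell_2$ norm by at most $2/\delta$ in class (A), and by at most $\sqrt{2/\delta}$ in class (B). Its residual norm is at most $1/\delta$ times its input norm. Summing over the stages proves the bounds for (A) and (B).

For (C), take $J=\lfloor\log_2(1/\delta)\rfloor$. At stage 1 we have $|u|_J\le\|u\|/\sqrt\delta$. By (4) and the first part of Lemma 2, the average of $|q|_J$ is at most $6U/\sqrt\delta$. By both parts of Lemma 2, each further stage multiplies this average by at most $18J+10$. Finally, $\|e\|\le|q|_J/\sqrt\delta$. Summing the geometric series gives the stated bound.

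For unequal parameters, take $J=\lfloor\log_2(1/\delta_w)\rfloor$. The workers contribute at most $U/\delta_w$. The server contributes at most
$$\frac1{\sqrt{\delta_s}}\Big(6J+3\sqrt{\delta_w/\delta_s}\Big)\frac{6U}{\sqrt{\delta_w}}.\qquad∎$$

**Proof of Theorem 2.** Give every worker the input of Lemma 3 up to time $T$ and zero afterwards, so that $\|u\|=\sqrt{nT}$. By (3) and (5),
$$\|z_t-z_{t-n}\|\ge n^{3/2}(\sigma_n^{k-1}-1)\qquad\text{for }(k+1)n\le t\le T.$$
Use $\|(1-D^n)z\|\le2\|z\|$ and let $T\to\infty$. The bound on $\sigma_n$ follows from $\sin x\le x$ and comparison with an integral. ∎

## Appendix B. Proofs of the Complexity Bounds

A large residual does not by itself imply slow convergence. We need iterates that are well separated at all time scales.

**Definition 3.** A chain of $k$ links on $\mathbb R^m$ with positively homogeneous compressors is *$K$-spreading* if some input with $\sum_{j=1}^m\sup_tu_{t,j}^2\le1$ produces positions $b_t=-\sum_{s<t}q_s$ satisfying
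$$\|b_t-b_s\|^2\ge c_0K|t-s|\qquad\text{whenever }s,t\ge2K\text{ and }|t-s|<K.\tag{9}$$
Here $c_0\in(0,1]$ depends only on $k$.

**Lemma 4.** *For small enough $\delta$, each class contains a $K$-spreading chain with $K=\Theta(\kappa)$ and $2m+4\le2/\delta$.*

*Proof.* Write $r=|t-s|$, with $1\le r<K$.

*Class (C).* Set
$$n=n_1=\lfloor1/(4\delta)\rfloor,\qquad \ell=\log^{k-1}n,\qquad n_2=n+\lceil n/\ell\rceil,\qquad K=\frac{n_1n_2}{n_2-n_1}.$$
For small $\delta$ we have $2k\le\ell\le n$. Hence $n_2\le2n$, $n\ell/2\le K\le2n\ell$ and $2K\ge kn_2$.

Take the direct sum of the chains of Lemma 3 in dimensions $n_1$ and $n_2$, and scale the input by $(3n)^{-1/2}$. Its compressors are $\delta$-compressors, and $m\le3n$. Since $\frac r{2n_1}-\frac r{2n_2}=\frac r{2K}<\frac12$, the triangle inequality in $\mathbb R/\mathbb Z$ gives
$$\operatorname{dist}(r,2n_1\mathbb Z)+\operatorname{dist}(r,2n_2\mathbb Z)\ge nr/K.$$
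By (5), $\|b_t-b_s\|^2\ge c\,n\ell^2\cdot nr/K\ge c_0Kr$.

*Classes (A) and (B).* Let $\omega=1$ for (A) and $\omega=\sqrt\delta$ for (B). Put $K=\omega^{k-1}\delta^{-k}=\kappa$. Then $1/K\le\delta\le\omega$ and $K\omega^2\ge1$. For $\phi\in[\omega/2,\omega]$, define a compressor on $\mathbb C=\mathbb R^2$ by
$$Q_\phi(x)=(1-\zeta)x,\qquad \zeta=(1-\delta)e^{\mathrm i\phi}.$$
It is a $\delta$-compressor. It is non-overshooting when $\cos\phi\ge1-\delta$, which holds if $\omega=\sqrt\delta$. Its link satisfies $w=(1-\zeta D)q/(1-\zeta)$, and $|1-\zeta|\ge\sin\phi\ge\omega/\pi$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $A_t=K\chi((t-1)/K)$. A chain of $k$ such links produces the positions $b_t=A_te^{\mathrm i\phi t}$ from the input
$$u=\Big(\frac{1-\zeta D}{1-\zeta}\Big)^kq,\qquad q_t=b_t-b_{t+1}.$$
On the envelope $A$, the operator $1-\zeta D$ acts as $\delta+(1-\delta)(1-D)$. The operator $1-D$ acts as $(1-e^{-\mathrm i\phi})+e^{-\mathrm i\phi}(1-D)$. Also $|((1-D)^lA)_t|\le CK^{1-l}$ for $l\le k+1$. Expanding the product gives
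$$|u_t|\le CK\omega(\delta/\omega)^k=C.$$

Let $J=\lceil\log_2(K\omega)\rceil$. Take the direct sum of $J+1$ such planes, with frequencies and weights
$$\phi_0=\frac\omega2,\quad\mu_0=1,\qquad \phi_j=\frac\omega2+2^{-j}\omega,\quad\mu_j=2^{(j-J)/2}\quad(1\le j\le J).$$
Scale the input of plane $j$ by $a\mu_j$. Since $\sum_j\mu_j^2\le3$, a small constant $a$ gives the required input bound. The dimension is $O(\log(1/\delta))$. For $s,t\ge2K$,
$$\|b_t-b_s\|^2=a^2K^2\sum_j\mu_j^2\,|e^{\mathrm i\phi_jr}-1|^2.$$

If $r\omega\le1$, the term $j=0$ contributes at least $cK^2\omega^2r^2\ge cKr$. Otherwise choose $1\le j\le J$ with $2^{j-1}<r\omega\le2^j$. Then $\mu_0^2\ge\mu_j^2\ge r/(2K)$, and
$$|e^{\mathrm i\phi_0r}-1|+|e^{\mathrm i\phi_jr}-1|\ge|e^{\mathrm i2^{-j}\omega r}-1|\ge1/\pi.$$
This proves (9). ∎

**Lemma 5.** *Let $0<\rho\le(1-\beta)\sqrt{T/3}$. Any scalar updates $u_1,\dots,u_T$ with $|u_t|\le\eta\rho$ are produced by Adam from some gradients satisfying $|g_t|\le C\rho\sqrt\epsilon\,e^{C\rho^2}$.*

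*Proof.* Inductively, $|m_{t-1}|\le\rho\sqrt{v_{t-1}}$. Put $\bar g=3\rho\sqrt{v_{t-1}}/(1-\beta)$. For $|g_t|\le\bar g$,
$$v_t\le\Big(1+\frac{9\rho^2}{(1-\beta)^2T}\Big)v_{t-1}\le4v_{t-1}.$$
At $g_t=\pm\bar g$ we have $\pm m_t\ge2\rho\sqrt{v_{t-1}}\ge\rho\sqrt{v_t}$. By continuity, some $g_t\in[-\bar g,\bar g]$ gives $m_t/\sqrt{v_t}=u_t/\eta$. Iterating the bound on $v_t$ finishes the proof. ∎

**Lemma 6.** *Let $M,R>0$. Suppose that finitely many distinct points $\xi_t$, numbers $w_t$ and vectors $p_t$ satisfy $|w_t|\le MR^2/2$, $\|p_t\|\le MR/2$, and*
$$|w_t-w_s-\langle p_s,\xi_t-\xi_s\rangle|\le M\|\xi_t-\xi_s\|^2,\qquad\|p_t-p_s\|\le M\|\xi_t-\xi_s\|.\tag{10}$$
*Then some function $W$ with $5M$-Lipschitz gradient has $W(\xi_t)=w_t$ and $\nabla W(\xi_t)=p_t$. Moreover, $\|\nabla W\|\le6MR$ and $|W|\le4MR^2$ everywhere.*

*Proof.* We use Wells's theorem [17], in the form of [18, Theorem 3.4]. Data $(w,p)$ on any subset of a Hilbert space extend to a function with $M'$-Lipschitz gradient if, for all $x,y$ in the subset,
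$$w(y)\le w(x)+\tfrac12\langle p(x)+p(y),y-x\rangle+\tfrac{M'}4\|x-y\|^2-\tfrac1{4M'}\|p(x)-p(y)\|^2.$$
Add zero data at all points whose distance from every $\xi_t$ is at least $R$. The enlarged data still satisfy (10). This implies Wells's condition with $M'=5M$, because $\frac54-\frac1{20}\ge1$. Every remaining point is within $R$ of some $\xi_t$, so Taylor's inequality gives the two global bounds. ∎

For the next lemma, write $x=(y,\xi)\in\mathbb R\times\mathbb R^{d-1}$ and start at $x_1=0$. Define $\Phi$ by $\Phi(-\Delta/2)=0$ and
$$\Phi'(s)=\min\{1,\max\{0,\,2+4s/\Delta\}\}.$$

**Lemma 7.** *Let $0<\gamma\le\min\{G/8,\sqrt{L\Delta}/4\}$. Let $\Psi$ and $P$ vanish at $0$ and have $L/4$-Lipschitz gradients of norm at most $\gamma$, with $|P|\le\Delta/2$. Put*
$$F(y,\xi)=\Phi(\Psi(\xi)-\gamma y)+P(\xi).$$
*There is an oracle, exact in $\xi$, for which Assumption 1 holds and the following is true. If all links transmit the coordinate $y$ exactly, then for each $t\le T$,*
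$$\Pr\big(y_t\le C_1\gamma\eta T/G\big)\ge\tfrac14,\qquad C_1=24/\sqrt\theta.$$

*Proof.* The gradient of $F$ has Lipschitz constant at most $8\gamma^2/\Delta+L/2\le L$. The initial gap is at most $\Phi(0)+\Delta/2\le\Delta$.

The oracle draws a fair sign $\varsigma$ and an independent uniform $\vartheta\in[0,1]$. It sets $X=1$ if $\vartheta<2\gamma\Phi'(\Psi(\xi)-\gamma y)/G$, and $X=\varsigma$ otherwise. It returns $(-GX/2,\nabla_\xi F)$. This is unbiased and has norm at most $G$.

In the coordinate $y$, the second moment is deterministic and satisfies
$$v_s\ge(1-\beta_2^s)\frac{G^2}4\ge\frac{\theta s}{2T}\cdot\frac{G^2}4.$$
Thus $y_t$ is a linear combination of the variables $X^{(i)}_s$ with deterministic nonnegative weights. The weights sum to at most $\sum_{s\le T}\eta\sqrt{2T/(\theta s)}\le3\eta T/\sqrt\theta$.

Always $X\le\varsigma+2\cdot\mathbf 1\{\vartheta<2\gamma/G\}$. So $y_t\le Y+2Z$, where $Y$ and $Z$ are the corresponding weighted sums of the signs and the indicators. They are independent, $Y$ is symmetric, and $\mathbb EZ\le6\gamma\eta T/(\sqrt\theta\,G)$. By Markov's inequality, the event $\{Y\le0,\ Z\le2\mathbb EZ\}$ has probability at least $1/4$. ∎

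**Proof of Theorem 3.** Fix a worker and work coordinatewise. Put
$$a_t=\frac{\eta g_t}{\sqrt{v_t}},\qquad \ell_t=\log\frac{v_t}{\beta_2v_{t-1}}\ge0,\qquad\bar\beta=\frac\beta{\sqrt{\beta_2}}\le\sqrt\beta.$$
Then $a_t^2=(\alpha^2/\theta)(1-e^{-\ell_t})\le(\alpha^2/\theta)\min\{1,\ell_t\}$. Since $\beta_2^T\ge1-\theta$ and $\|v_T\|_1\le d\epsilon+G^2$, concavity of the logarithm gives $\sum_{t,j}\ell_{t,j}\le Cd\Lambda$. Also,
$$u_t=(1-\beta)\sum_{s\le t}\bar\beta^{\,t-s}a_s\exp\Big(-\frac12\sum_{l=s+1}^t\ell_l\Big).\tag{11}$$
Set $a_t=u_t=0$ after time $T$. On every sample path, $\|a\|$ and $\|u\|$ are at most $B:=C\alpha\sqrt{d\Lambda}$. Hence $\|z\|\le\Gamma B$.

By (3), the point $\hat x_t=x_t-z_{t-1}$ satisfies $\hat x_{t+1}=\hat x_t-\bar u_t$. Smoothness gives
$$\sum_{t\le T}\langle\nabla F(\hat x_t),\bar u_t\rangle\le\Delta+LB^2/2.$$
Insert (11) and make two replacements.

First, replace $\nabla F(\hat x_t)$ by $\nabla F(x_s)$. At lag $r=t-s$, the sequence $(\hat x_{s+r}-x_s)_s$ has norm at most $(\Gamma+r)B$. The total error is therefore at most $LB^2\sum_r\bar\beta^r(\Gamma+r)\le C(1+\Gamma)LB^2$.

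Second, replace the exponential by $1$. Since $|\partial_jF|\le G$ and $|a_{s,j}|\le\alpha/\sqrt\theta$, the error is at most
$$\frac{G\alpha}{\sqrt\theta}\sum_rr\bar\beta^r\sum_{t,j}\ell_{t,j}\le CG\alpha d\Lambda.$$

We obtain deterministic weights $c_s\in[1-\beta,C]$ such that
$$\frac1N\sum_{i,s}c_s\langle\nabla F(x_s),a^{(i)}_s\rangle\le\Delta+Cd\Lambda\big((1+\Gamma)L\alpha^2+G\alpha\big).\tag{12}$$

Now fix a worker and a coordinate $j$. Let $\mu=\partial_jF(x_s)$ and $\hat v=\beta_2v_{s-1}+(1-\beta_2)G^2$. Both are determined before $g_s$ is drawn. We have $v_s\le\hat v\le G^2$ and
$$\sqrt{\hat v}-\sqrt{v_s}\le\sqrt{1-\beta_2}\,G\le\sqrt{\hat v}.$$
Therefore
$$\Big|\mu\Big(a_s-\frac{\eta g_s}{\sqrt{\hat v}}\Big)\Big|\le|\mu a_s|\frac{\sqrt{1-\beta_2}\,G}{\sqrt{\hat v}}\le\frac{\eta\mu^2}{2\sqrt{\hat v}}+\frac{\sqrt\theta\,G}{2\alpha}a_s^2.$$
Unbiasedness now gives
$$\mathbb E[\mu a_s]\ge\frac\eta{2G}\mathbb E\mu^2-\frac{\sqrt\theta\,G}{2\alpha}\mathbb Ea_s^2.$$
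Substitute this in (12), use $\|a\|\le B$, and divide by $(1-\beta)\eta T/(2G)$. ∎

**Proof of Theorem 4.** The constants $c,C$ below do not depend on $c_*$, which is chosen last.

*The compressors.* Take the chain of Lemma 4. Append one exactly transmitted coordinate with constant input $-1$, so that the positions become $(t-1,b_t)$. Let $a_j=\sup_t|u_{t,j}|$, so that $\sum_ja_j^2\le2$.

Put $d_j=\lfloor a_j^2d/4\rfloor+1$. Then $\sum_jd_j\le d/2+m+1\le d-1$. Embed the chain isometrically in $\mathbb R^{d-1}$ by sending its $j$-th coordinate vector to a vector with $d_j$ entries equal to $d_j^{-1/2}$, using disjoint supports. Every entry of the embedded input has magnitude at most $2/\sqrt d$.

On the orthogonal complement, which will receive zero input, keep the $\lceil2\delta d\rceil$ largest coordinates in any orthonormal basis. Transmit $y$ exactly. The resulting compressors lie in the required class. All nodes of a stage use the same one, so the tree acts as a chain on inputs common to all workers.

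Set
$$\gamma=3\sqrt\varepsilon,\qquad M=\frac L{20},\qquad\eta_0=\frac{\Delta G}{4C_1\gamma^2T},\qquad\eta_1=\frac{40\gamma}{(1-\beta)L}.$$
For small $c_*$, the number $\gamma$ satisfies the condition of Lemma 7. Suppose an instance from that lemma has deterministic iterates $\xi_t$ with
$$C_1\gamma^2\eta T/G\le\Delta/4+\Psi(\xi_t)\qquad\text{for }T/2<t\le T.\tag{13}$$
For each such $t$, with probability at least $1/4$ we have $\Phi'=1$ at the iterate, and hence $\|\nabla F(x_t)\|\ge\gamma$. Then $\mathbb E\|\nabla F(x_\tau)\|^2\ge\gamma^2/8>\varepsilon$.

*Case 1: $\eta\le\eta_0$.* The choice $\Psi=P=0$ satisfies (13).

*Case 2: $\eta\ge\eta_1$.* Run Adam in the coordinate $y$ with the constant gradient $-\gamma$. The assumptions give $\epsilon\le\gamma^2$, so each step increases $y$ by at least $(1-\beta)\eta\ge R:=40\gamma/L$. Apply Lemma 6 at these iterates, with values $0$ and derivatives $-\gamma$. It gives $W$ with $|W'|\le12\gamma\le G$ and $|W|\le320\gamma^2/L\le\Delta$. The objective $F=W(y)$ with exact gradients satisfies Assumption 1, and $\|\nabla F(x_t)\|=\gamma$ for all $t\le T$.

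*Case 3: $\eta_0<\eta<\eta_1$.* The inequality $\eta_0<\eta_1$ implies
$$T\ge cL\Delta G/\gamma^3\ge c\,c_*^{-3/2}\kappa\ge12K.$$
Put $\nu=c_0/120$, and define $H>0$ by
$$\nu LKH^2=4C_1\gamma^2\eta/G.\tag{14}$$
Since $\eta<\eta_1$,
$$(LKH)^2\le CK\gamma^3/G\le C\sqrt{c_*}\,\gamma^2\le\gamma^2.\tag{15}$$

Multiply the embedded input by $H$, and call the resulting positions $\xi_t$. There is a unit vector $\mathbf n$ with $\langle\mathbf n,\xi_t\rangle=H(t-1)$. So $\|\xi_t-\xi_s\|\ge H|t-s|$. Using this for $|t-s|\ge K$, and (9) otherwise, we get
$$\|\xi_t-\xi_s\|^2\ge c_0KH^2|t-s|\qquad\text{if }\max\{s,t\}>3K.\tag{16}$$

*Construction of $P$.* The entries of the desired updates are at most $\eta\rho$ in magnitude, where $\rho=2H/(\eta\sqrt d)$. By (14) and $\eta>\eta_0$,
$$\rho^2\le\frac{C\varepsilon^2T}{\kappa dL\Delta G^2}\le C\min\{c_*\lambda,\ c_*^2T\}.$$
For small $c_*$, Lemma 5 applies in each coordinate. It gives gradients $g_t\in\mathbb R^{d-1}$ that produce these updates and satisfy
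$$\|g_t\|\le C(H/\eta)\sqrt\epsilon\,e^{\lambda/2}.$$
The bound on $T$ and the definition of $\lambda$ give
$$L\eta>L\eta_0\ge\frac{\varepsilon}{Cc_*\kappa d\lambda G}=\frac{\sqrt\epsilon\,e^\lambda}{Cc_*\lambda}\ge\frac{\sqrt\epsilon\,e^{\lambda/2}}{Cc_*}.$$
Thus $\|g_t\|\le Cc_*LH\le MH/2$. The points $\xi_t$ are $H$-separated, so Lemma 6 applies with $R=H$. It yields $P$ with
$$P(\xi_t)=0,\qquad\nabla P(\xi_t)=g_t.$$
By (15), $\|\nabla P\|\le LH\le\gamma$ and $|P|\le LH^2\le\Delta/2$.

*Construction of $\Psi$.* Let $f_t=\nu LKH^2\max\{0,t-3K\}$ and $R=KH$. Apply Lemma 6 to the data
$$w_t=f_t-\nu LR\langle\mathbf n,\xi_t\rangle,\qquad p_t=-\nu LR\,\mathbf n.$$
We have $|w_t|\le3\nu LR^2\le MR^2/2$ and $\|p_t\|\le MR/2$. The left side of the first inequality in (10) equals $|f_t-f_s|$, which is at most $M\|\xi_t-\xi_s\|^2$ by (16). The second inequality holds because $p_t$ is constant.

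Let $W$ be the resulting function, and put $\Psi=W+\nu LR\langle\mathbf n,\cdot\rangle$. Then
$$\Psi(\xi_t)=f_t,\qquad\nabla\Psi(\xi_t)=0,\qquad\|\nabla\Psi\|\le LR\le\gamma.$$

*The resulting run.* The functions $P$ and $\Psi$ satisfy the conditions of Lemma 7. For every $y$, we have $\nabla_\xi F(y,\xi_t)=g_t$. By induction, the algorithm follows the prescribed positions $\xi_t$ on every sample path. For $t>T/2$, the bound $T\ge12K$ and (14) give
$$\Psi(\xi_t)\ge\nu LKH^2T/4=C_1\gamma^2\eta T/G.$$
This proves (13). ∎

**Remark 4.** The oracle $g$ in Cases 1 and 3 can be realized as the gradient of a random function with mean $F$, as in [1]. Only finitely many points $x'$ are reachable in $T$ steps. Choose $\varrho$ so that the balls of radius $\varrho$ around them are disjoint, and use
$$F(x)+\sum_{x'}\langle g(x')-\nabla F(x'),\,x-x'\rangle\,\max\{0,\,1-\|x-x'\|^2/\varrho^2\}^2.$$
Its gradient equals $g(x')$ at each $x'$, and has norm at most $G/2+4\gamma\le G$ everywhere.

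**Proof of Corollary 1.** For the upper bound, combine Theorems 1 and 3 with $\alpha^2=\Delta/(\kappa d\Lambda L)$. The additional condition on $\epsilon$ gives
$$\lambda\ge\tfrac12\log(G/\sqrt\epsilon)\ge c\Lambda,$$
so Theorem 4 matches the first term. That term dominates the others when $\kappa L\Delta\ge d\Lambda G^2$. ∎
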